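# An $O(T\log T)$ Dynamic Programming Algorithm for Crude Oil Transportation Planning with an Unlimited Fleet of Identical Tankers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A client port is supplied over $T$ periods by an unlimited fleet of identical tankers, with the same fixed cost for every voyage. Inventory and backlog are subject to time-varying limits. For stationary linear costs, Chu, Chu, Zhou, Chen, and Shen proposed an $O(T^3)$ algorithm. We solve their problem exactly and deterministically in $O(T\log T)$ arithmetic operations. The bound remains valid when unit purchase, holding, and backlogging costs vary with time, speculative prices included. More generally, for convex piecewise linear inventory costs with $P$ pieces in total, the bound is $O(P\log P)$. We also prove an $\Omega(T\log T)$ lower bound for algebraic computation trees, which holds for stationary linear costs and demands smaller than a tanker. For this class of instances, the complexity in that model is therefore $\Theta(T\log T)$.

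**Note to Practitioners**—A planner has to weigh filling tankers against buying oil when it is cheap and respecting storage limits. If any number of identical vessels can be chartered at a constant rate, the best compromise can be computed at the asymptotic cost of sorting the data. The guarantees are theoretical, and no computational experiments are reported.

**Index Terms**—Backlogging, computational complexity, crude oil transportation, dynamic programming, inventory bounds, lot sizing.

## I. INTRODUCTION

A chartered tanker is paid for whether or not it sails full. An oil company thus gains from consolidating the requirements of several periods, at the price of holding stock or serving demand late. Both options are limited at the receiving port, and the limits may change over time.

Chu *et al.* [1] model this situation as a single item lot sizing problem with a fixed cost per tanker, stationary linear costs, and time-varying limits on inventory and backlog. They propose an $O(T^3)$ algorithm and leave time-varying purchase costs for future research. We study their model together with this extension.

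Lot sizing with a cost per vehicle goes back to Lippman [2]. For models without inventory limits, Li *et al.* [3] handle truckload discounts in $O(T^3\log T)$ time. Van Vyve [4] solves the constant batch size problem with backlogging in $O(T^3)$ time. He obtains $O(T^2\log T)$ for nonspeculative costs without backlogging, and $O(T\log T)$ for full batches without backlogging. Hwang and Kang [5] give an $O(T^2\log T)$ algorithm for stepwise transportation costs with backlogging and no speculative motives.

For models with inventory limits but no vehicle or production capacity, Love [6] gives an $O(T^3)$ algorithm. Hwang and van den Heuvel [7] improve it to $O(T^2)$, and to $O(T)$ for nonspeculative fixed-charge costs.

When a constant capacity and inventory limits are both present, Akbalik *et al.* [8] obtain $O(T^4)$ for concave costs and $O(T^3)$ for nonspeculative ones. Papadopoulos [9] reaches nearly cubic time for concave costs when the stock limits take a fixed number of values. Several of these models allow time-varying fixed costs or restrict the number of batches per period, which ours does not. To our knowledge, no subquadratic algorithm has been published for the model of [1].

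Bounds of $O(T\log T)$ are known for related problems without setup costs. Ahuja and Hochbaum [10] treat linear costs. Papadopoulos [11] treats an all-units discount with arbitrary prices and neither inventory limits nor backlogging. That work is the closest to ours in technique: it solves an auxiliary problem with a lazily updated search tree, charges the work to deleted candidates, and converts the result into a physical plan.

Our idea is to avoid enumerating subplans. We show that the cumulative delivery of each period can be confined to a precomputed window whose length is one tanker load, so that its residue modulo the tanker capacity determines it. We then allow oil to be returned to the supplier wherever a return cannot be profitable. This leaves the optimal cost unchanged and reduces each stage of the dynamic program to a few range operations on an array.

Sections II and III describe and formulate the problem. Section IV develops the algorithm (Theorem 1), Section V proves the lower bound (Theorem 2), and Section VI concludes.

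## II. PROBLEM DESCRIPTION

A supplier port serves client ports by direct voyages with negligible lead time. Tankers are identical, unlimited in number, and may sail partly loaded. As observed in [1], the clients are then independent, so we consider only one.

Each voyage has the same fixed cost. Each unit delivered has a purchase and shipping cost that depends arbitrarily on the period. Demands are known and may exceed the capacity of a tanker. The inventory level, negative in case of backlog, must stay within given limits and incurs a convex piecewise linear cost. The horizon starts and ends with zero inventory. We seek a plan of minimum total cost.

Running times count arithmetic operations, comparisons, memory accesses, and roundings to an integer.

## III. MATHEMATICAL FORMULATION

We use the following notation, which agrees with [1] where possible.

| Symbol | Meaning |
|---|---|
| $T$ | number of periods |
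| $C>0,\ K\ge0$ | capacity and fixed cost of a tanker |
| $D_t\ge0$ | demand of period $t$ |
| $Q_t,\ Q$ | $Q_t=D_1+\dots+D_t$ and $Q=Q_T$ |
| $p_t$ | unit purchase and shipping cost |
| $S_{t,-1}\le0\le S_{t,1}$ | limits on the inventory level |
| $H_t$ | convex inventory/backlogging cost, given by its $P_t\ge1$ linear pieces |
| $P$ | $P_1+\dots+P_T$ |
| $z_t,\ I_t$ | quantity delivered and closing inventory level |

The problem is

$$\text{Minimize}\quad\sum_{t=1}^T\big(K\lceil z_t/C\rceil+p_tz_t+H_t(I_t)\big)\tag{1}$$

subject to $I_0=I_T=0$ and

$$I_t=I_{t-1}+z_t-D_t,\qquad z_t\ge0,\qquad S_{t,-1}\le I_t\le S_{t,1}\qquad(1\le t\le T).\tag{2}$$

The model of [1] is the case $p_t=p$ and $H_t(I)=\max(hI,-gI)$, for which $P\le2T$. We assume $T\ge2$ and $Q>0$, the other cases being trivial.

In [1, Property 1], demands are first reduced modulo $C$, on the ground that an optimal plan sends at least $\lfloor D_t/C\rfloor$ full tankers in period $t$. We do not use this reduction, because it can fail when the limits vary.

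*Example 1:* Let $C=2$, $K=10$, $p=0$, $h=1$, $g=3$, and $D=(1,2,1)$, with $I_1\in[-1,1]$ and $I_2\in[-1,0]$. The feasible plans with two tankers are $z=(2,0,2)$, of cost 24, and $z=(0,2,2)$, of cost 26. All other feasible plans cost at least 30. The unique optimum thus has $z_2=0$, although $D_2=C$. $\square$

We work with the cumulative deliveries $X_t=z_1+\dots+z_t$. For $1\le t<T$, let $L_t=\max(0,Q_t+S_{t,-1})$, $U_t=\min(Q,Q_t+S_{t,1})$, and

$$f_t(x)=(p_t-p_{t+1})x+H_t(x-Q_t),\qquad L_t\le x\le U_t.$$

Up to the constant $p_TQ+H_T(0)$, the objective (1) equals

$$Z(X)=K\sum_{t=1}^T\left\lceil\frac{(X_t-X_{t-1})^+}{C}\right\rceil+\sum_{t=1}^{T-1}f_t(X_t),\tag{3}$$

where $x^+=\max(x,0)$.

Let $0=r_0<\dots<r_{n-1}<C$ be the distinct residues modulo $C$ of $0$, $Q$, the $L_t$, the $U_t$, and the breakpoints of the $f_t$. Then $n=O(P)$. Put $r_n=C$ and $\varepsilon=\min_{0\le i<n}(r_{i+1}-r_i)$. The *grid* is $\Gamma=\{r_0,\dots,r_{n-1}\}+C\mathbb Z$.

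We replace the limits by penalties. Choose $M$ larger than the absolute value of every slope of every $f_t$, and such that

$$M\varepsilon>Z(Q_0,\dots,Q_T)-\sum_{t<T}\min f_t.\tag{4}$$

Extend $f_t$ continuously to $\mathbb R$, with slope $-M$ below $L_t$ and slope $M$ above $U_t$. The extension is convex, and its breakpoints lie in $\Gamma$. All of this takes $O(P\log P)$ time.

*Definition 1:* A *path* is a real sequence $X_0,\dots,X_T$ with $X_0=0$ and $X_T=Q$. Its cost is (3). A *plan* is a nondecreasing path. A *grid* path or plan has all its terms in $\Gamma$.

The next property uses the classical extreme point argument [6], [12]. See [13] for a general treatment of such grids.

*Property 1:* The minimum $Z^*$ of $Z$ over all plans is attained by a grid plan. Every grid plan of cost $Z^*$ is an optimal solution of (1)–(2).

*Proof:* Given a plan $X$, let $y_t=\lceil(X_t-X_{t-1})/C\rceil$. For $1\le t<T$, choose a closed interval $J_t\subseteq[0,Q]$ with ends in $\Gamma$ that contains $X_t$ and on which $f_t$ is affine. Minimize $\sum f_t(Y_t)$ over the polytope of paths satisfying $Y_t\in J_t$ and $0\le Y_t-Y_{t-1}\le Cy_t$. An optimal vertex $Y$ has $Z(Y)\le Z(X)$.

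A tight difference constraint joins two terms that are both in $\Gamma$ or both outside it. The terms outside $\Gamma$, if any, could therefore be shifted together by a small amount in either direction. Hence the vertex $Y$ is a grid plan. There are finitely many grid plans, which proves the first claim.

A grid plan that leaves some $[L_t,U_t]$ does so by at least $\varepsilon$. By (4), it costs more than the plan $(Q_0,\dots,Q_T)$. This proves the second claim. $\square$

*Example 2:* Let $C=10$, $K=30$, $D=(12,6,12)$, $p=(1,4,1)$, $H_t(I)=|I|$, and $S_{t,\pm1}=\pm4$. Then $f_1(x)=-3x+|x-12|$ on $[8,16]$ and $f_2(x)=3x+|x-18|$ on $[14,22]$. The residues are $0,2,4,6,8$, and $M=100$ satisfies (4). $\square$

## IV. AN $O(P\log P)$ DYNAMIC PROGRAMMING ALGORITHM

We first identify a family of paths that contains an optimal plan and nothing cheaper. We then minimize over this family.

### A. Cargoes and Properties of Optimal Plans

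Let $\Phi_t=f_t+\dots+f_{T-1}$, with $\Phi_T=0$. Every path satisfies

$$\sum_{t=1}^{T-1}f_t(X_t)=\Phi_1(0)+\sum_{t=1}^T\big(\Phi_t(X_t)-\Phi_t(X_{t-1})\big).\tag{5}$$

For $y\notin\Gamma$ and $a<b$, define

$$c_t(y)=\Phi_t'(y),\qquad c_t(a,b)=\frac{\Phi_t(b)-\Phi_t(a)}{b-a}.$$

By (5), $c_t(y)$ is the cost of delivering the unit at cumulative position $y$ in period $t$. Likewise, $c_t(a,b)$ is the average unit cost of delivering the *cargo* $(a,b)$ in that period. Let $\pi(a,b)$ be the smallest $t$ that minimizes $c_t(a,b)$. The following is a Monge property of the kind familiar in lot sizing [14].

*Property 2:* For $s<t$, the difference $c_s(y)-c_t(y)$ is nondecreasing in $y$, negative for $y<0$, and positive for $y>Q$. Both $c_s(a,b)-c_t(a,b)$ and $\pi(a,b)$ are nondecreasing in $a$ and in $b$.

*Proof:* The two differences are the derivative and the chord slope of the convex function $f_s+\dots+f_{t-1}$. Each summand has slope $-M$ below $0$ and slope $M$ above $Q$.

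If $t=\pi(a,b)$, then $c_s(a,b)>c_t(a,b)$ for all $s<t$. These inequalities persist when $a$ and $b$ increase, so $\pi$ cannot decrease. $\square$

*Definition 2:* With $y$ ranging over $\mathbb R\setminus\Gamma$ and $x$ over $\mathbb R$, let

$$\begin{aligned}
\gamma_t&=\sup\{y:\ c_t(y)\le c_s(y)\text{ for all }s>t\}&&(1\le t<T),\\
\delta_t&=\inf\{y:\ c_t(y)\le c_s(y)\text{ for all }s<t\}&&(1<t\le T),\\
\eta_t&=\max\{x:\ c_t(x-C,x)\le c_s(x-C,x)\text{ for all }s>t\}&&(1\le t<T),\\
\beta_t&=\max(\eta_1,\dots,\eta_t)&&(1\le t<T).
\end{aligned}$$

Set $\gamma_T=Q$, $\delta_1=0$, $\beta_0=0$, and $\beta_T=\max(\beta_{T-1},Q)$. The *blocked interval* of period $t$ is the open interval $B_t=(\gamma_t,\delta_t)$, which is empty if $\gamma_t\ge\delta_t$.

The functions $c_t(y)$ are constant between consecutive grid points. Property 2 therefore gives $\gamma_t,\delta_t\in\Gamma\cap[0,Q]$. In particular, $B_1=B_T=\emptyset$. It also gives, for $y\notin\Gamma$,

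$$y<\gamma_t\ \Longrightarrow\ c_t(y)\le c_s(y)\quad\text{for all }s>t,\tag{6}$$

$$y>\delta_t\ \Longrightarrow\ c_t(y)\le c_s(y)\quad\text{for all }s<t.\tag{7}$$

For a unit in $B_t$, some earlier period and some later period are both strictly cheaper than $t$.

By continuity and Property 2, $\eta_t$ exists and lies in $[0,Q+C)$. Hence $0=\beta_0\le\dots\le\beta_T<Q+C$. Moreover, $\pi(a,b)$ is the first period that is at least as cheap for $(a,b)$ as every later period. Thus, for $1\le t<T$,

$$\pi(x-C,x)\le t\iff x\le\beta_t.\tag{8}$$

*Property 3:* All $\gamma_t$, $\delta_t$, and $\beta_t$ can be computed in $O(P\log P)$ time.

*Proof:* See Appendix I.

*Definition 3:* The *idle interval* of a path in period $t$ is the open interval

$$E_t=\Big(X_t,\ X_{t-1}+C\big\lceil(X_t-X_{t-1})/C\big\rceil\Big).$$

A grid path is *admissible* if

- (A1) $\beta_t-C<X_t\le\beta_t$ for $0\le t\le T$;
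- (A2) $E_t\cap(B_t+C\mathbb Z)=\emptyset$ for $1\le t\le T$.

For a plan, the length of $E_t$ is the unused tanker capacity of period $t$. An admissible path may decrease, which corresponds to returning oil. Condition (A1) holds automatically for $t=0$ and $t=T$. Since the $\beta_t$ are nondecreasing, (A1) implies

$$X_t-X_{t-1}>-C.\tag{9}$$

*Property 4:* Some grid plan of cost $Z^*$ is admissible.

*Proof:* Take an optimal grid plan. Cut the delivery of each period into full cargoes followed by at most one partial cargo. This gives grid points $0=b_0<\dots<b_m=Q$ with gaps at most $C$, where $m$ is the number of tankers used.

Move each cargo $(b_{j-1},b_j)$ to period $\tau_j=\pi(b_{j-1},b_j)$. By Property 2, $\tau_1\le\dots\le\tau_m$. The cargoes thus keep their order and define a grid plan $Y$. It needs at most $m$ tankers, and the right side of (5) has not increased. Hence $Z(Y)=Z^*$.

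To check (A1), let $1\le t<T$ and $Y_t=b_j$.

- If $j=0$, then $Y_t=0\le\beta_t$. Otherwise $\pi(b_j-C,b_j)\le\tau_j\le t$, and (8) gives $Y_t\le\beta_t$.
- If $j=m$, then $Y_t+C=Q+C>\beta_t$. Otherwise $\pi(b_j,b_j+C)\ge\tau_{j+1}>t$, and (8) gives $Y_t+C>\beta_t$.

To check (A2), we may assume $Y_t>Y_{t-1}$ and $B_t\neq\emptyset$, so that $1<t<T$. Let $(a,b)$ be a cargo delivered in period $t$. Suppose that $a\ge\gamma_t$. Then some $s>t$ has $c_s(y)<c_t(y)$ between $a$ and the next grid point. By Property 2, the inequality holds throughout $(a,b)\setminus\Gamma$, contradicting $t=\pi(a,b)$. Thus $a<\gamma_t$, and symmetrically $b>\delta_t$.

Every cargo of period $t$ therefore contains $B_t$, so there is only one. It follows that $E_t=(b,a+C)$. This interval does not meet $(a,b)+C\mathbb Z$, which contains $B_t+C\mathbb Z$. $\square$

*Property 5:* Let $X$ be an admissible path and let $\lambda_t=\max(\delta_t,X_t)$. Then

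$$X'_t=\max_{0\le s\le t}\ \min(X_s,\lambda_{s+1},\dots,\lambda_T)\tag{10}$$

defines a grid plan with $Z(X')\le Z(X)$. It can be computed in $O(T)$ time.

*Proof:* See Appendix II.

Properties 1, 4, and 5 yield the following.

*Corollary 1:* The minimum cost of an admissible path is $Z^*$, and (10) turns any minimizer into an optimal solution of (1)–(2).

### B. Minimal Cumulative Costs $V_t(i)$

For $0\le i<n$, the window $(\beta_t-C,\beta_t]$ contains exactly one point with residue $r_i$, namely

$$\omega_t(i)=r_i+Ck_t(i),\qquad k_t(i)=\lfloor(\beta_t-r_i)/C\rfloor.$$

Let $r_{i^*}$ be the residue of $Q$. Through $X_t=\omega_t(i_t)$, the grid paths satisfying (A1) correspond to the index sequences with $i_0=0$ and $i_T=i^*$.

Write $[\,\cdot\,]$ for the indicator of a condition. By (9), the number of tankers in period $t$ is

$$\lceil(X_t-X_{t-1})/C\rceil=k_t(i_t)-k_{t-1}(i_{t-1})+[i_t>i_{t-1}].\tag{11}$$

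Summing over $t$ gives

$$Z(X)=K\lfloor Q/C\rfloor+K\sum_{t=1}^T[i_t>i_{t-1}]+\sum_{t=1}^{T-1}f_t(\omega_t(i_t)).\tag{12}$$

Call $e_i=(r_i,r_{i+1})$, $0\le i<n$, an *arc*. It is *blocked* in period $t$ if it lies in $B_t+C\mathbb Z$. The blocked arcs are cyclically consecutive and can be located by binary search.

By (11), when $i_{t-1}=j$ and $i_t=i$, the interval $E_t$ is a translate of $(r_i,\ r_j+C[i>j])$ by a multiple of $C$. We accordingly say that the move $j\to i$ *crosses*

- the arcs $e_i,\dots,e_{j-1}$, if $i\le j$;
- the arcs $e_0,\dots,e_{j-1}$ and $e_i,\dots,e_{n-1}$, if $i>j$.

Condition (A2) states that the move crosses no blocked arc. We call such a move *allowed*. The move $i\to i$ is always allowed.

No arc is blocked in period 1, so the initial condition is $V_1(i)=K[i>0]$. For $2\le t\le T$, the recursive equation is

$$V_t(i)=\min_{j\to i\text{ allowed in }t}\big\{V_{t-1}(j)+f_{t-1}(\omega_{t-1}(j))+K[i>j]\big\}.\tag{13}$$

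By (12) and Corollary 1,

$$Z^*=K\lfloor Q/C\rfloor+V_T(i^*).\tag{14}$$

*Example 2 (Continued):* We find $\beta_1=17.12$, $\beta_2=22.88$, and $B_2=(14,16)$. Only $e_2=(4,6)$ is blocked in period 2. Table I shows the recursion.

TABLE I. RECURSION FOR EXAMPLE 2

| $r_i$ | 0 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| $\omega_1(i)$ | 10 | 12 | 14 | 16 | 8 |
| $V_1(i)+f_1(\omega_1(i))$ | −28 | −6 | −10 | −14 | 10 |
| $V_2(i)$ | −28 | −10 | −10 | −14 | 2 |
| $\omega_2(i)$ | 20 | 22 | 14 | 16 | 18 |
| $V_2(i)+f_2(\omega_2(i))$ | 34 | 60 | 36 | 36 | 56 |

Thus $V_3(0)=34$ and $Z^*=124$. The optimal deliveries are $z=(10,10,10)$, with total cost $124+p_3Q=154$. Condition (A2) is needed here: the path $(0,16,14,30)$ satisfies (A1) and has $Z=122$, because it resells oil in the expensive period. $\square$

### C. Range Operations and the Complete Algorithm

The recursion has $O(TP)$ states, so they must be handled implicitly. Consider an array $A[0],\dots,A[n-1]$ with three operations:

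- $\mathrm{Read}(i)$ returns $A[i]$;
- $\mathrm{Add}(l,u,\alpha,\alpha')$ adds $\alpha r_i+\alpha'$ to $A[i]$ for all $l\le i\le u$;
- $\mathrm{Sweep}(l,u)$ replaces $A[i]$ by $\min_{i\le j\le u}A[j]$ for all $l\le i\le u$.

An index $j$ attaining this minimum is a *witness* for $i$.

*Property 6:* Any $q$ operations can be executed in $O((n+q)\log(n+1))$ time. Within the same bound, they can then be undone in reverse order, with a witness reported for one requested index at each Sweep.

*Proof:* See Appendix III.

Starting from $A=V_1$, perform the following steps for $t=2,\dots,T$.

1. Add $f_{t-1}(\omega_{t-1}(i))$ to $A[i]$ for every $i$.
2. For each maximal run $e_l,\dots,e_{u-1}$ of unblocked arcs among $e_0,\dots,e_{n-2}$, call $\mathrm{Sweep}(l,u)$.
3. If $e_{n-1}$ is unblocked, replace $A[n-1]$ by $\min(A[n-1],A[0]+K)$ and repeat Step 2.

*Theorem 1:* Problem (1)–(2), with constant $C$ and $K$, an unlimited fleet, arbitrary unit costs $p_t$, and convex piecewise linear $H_t$, can be solved deterministically in $O(P\log P)$ time. For linear holding and backlogging costs, and in particular for the model of [1], the time is $O(T\log T)$.

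*Proof:* We first show that Steps 1–3 transform $V_{t-1}$ into $V_t$. Step 2 minimizes over the allowed moves $j\to i$ with $j\ge i$. Step 3 offers to $i$, at an extra cost $K$, every $j$ such that $e_0,\dots,e_{j-1}$ and $e_i,\dots,e_{n-1}$ are unblocked. For $j<i$, these are exactly the remaining allowed moves. For $j\ge i$, the move was already available in Step 2 without the extra cost $K\ge0$. The result is therefore (13).

The function $k_{t-1}(i)$ takes at most two values, each on a range of indices. Step 1 thus consists of $O(P_{t-1})$ Add operations, whose ranges are found by binary search. Step 2 has at most two runs, because the blocked arcs are cyclically consecutive. The update in Step 3 needs two Reads and one Add. There are $O(P)$ operations in all, so Properties 3 and 6 give (14) in $O(P\log P)$ time.

To recover a path, start at index $i^*$ and undo the operations. At a Sweep whose range contains the current index, pass to a witness. At the update of Step 3, pass from $n-1$ to $0$ if the current index is $n-1$ and the update lowered that entry. This identifies a minimizer of (13) in each period, and hence a cheapest admissible path. By Corollary 1, (10) converts it into an optimal solution. $\square$

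## V. A MATCHING LOWER BOUND

An algebraic computation tree operates on real inputs by $+,-,\times,\div$, square roots, and comparisons. Ben-Or [15] proved that any such tree deciding membership in a subset of $\mathbb R^m$ with $N$ connected components has depth $\Omega(\log N-m)$.

*Theorem 2:* Every algebraic computation tree that computes the optimal cost, or an optimal solution, of the $T$-period model of [1] has depth $\Omega(T\log T)$. This holds even if $C=h=g=1$, $p=0$, $K=T$, $S_{t,\pm1}=\pm1$, and $0\le D_t<1$.

*Proof:* In these instances $z_t<3$, so the cost of a given solution can be evaluated in $O(T)$ operations. It suffices to consider the optimal cost.

Let $T=6m+1$ and $\nu_j=j/(2m+2)$ for $1\le j\le m$. Given $\xi\in(0,\frac12)^m$, define

$$\psi(\theta)=\sum_{j=1}^m|\theta-\xi_j|-\sum_{j=1}^m|\theta-\nu_j|.$$

Put $a_0=0$ and

$$(a_1,\dots,a_T)=\big(\underbrace{\tfrac12,\dots,\tfrac12}_{2m},\ \xi_1,\dots,\xi_m,\ \nu_1+\tfrac12,\dots,\nu_m+\tfrac12,\ \underbrace{0,\dots,0}_{2m},\ \tfrac12\big).$$

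Let $D_t=(a_{t-1}-a_t)\bmod1$, which takes one comparison to compute. Then $Q_t\equiv-a_t\pmod 1$, and every solution uses at least $Q+\frac12$ tankers. We claim that the optimal cost is

$$K\big(Q+\tfrac12\big)+\tfrac{3m}{2}+\min_{0\le\theta\le1/2}\psi(\theta).\tag{15}$$

Let $\|x\|$ denote the distance from $x$ to the nearest integer. For $\theta\in[0,\frac12]$, the value $\|a_t-\theta\|$ on the first four groups of periods is, respectively,

$$\tfrac12-\theta,\qquad|\theta-\xi_j|,\qquad\tfrac12-|\theta-\nu_j|,\qquad\theta.$$

For the upper bound in (15), fix $\theta\in[0,\frac12]$. For $1\le t<T$, choose $I_t\in(-\frac12,\frac12]$ congruent to $a_t-\theta$ modulo 1. Then $z_1=1-\theta$. For $1<t<T$, the quantity $z_t$ is an integer greater than $-1$, hence nonnegative. Finally, $z_T\in[0,1)$ is congruent to $\frac12+\theta$. This solution is feasible. Its unused capacity is $\theta+(\frac12-\theta)$, so it uses $Q+\frac12$ tankers. Its inventory cost is $\frac{3m}2+\psi(\theta)$, which is at most $T/2<K$.

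An optimal solution therefore uses exactly $Q+\frac12$ tankers. Its cumulative unused capacity $w_t=\sum_{s\le t}(\lceil z_s\rceil-z_s)$ is nondecreasing and lies in $[0,\frac12]$. Since $I_t\equiv a_t-w_t$, we have $|I_t|\ge\|a_t-w_t\|$. Let $\theta=w_{2m}$ and $\theta'=w_{4m+1}$. The inventory costs are then bounded as follows.

- Periods $1,\dots,2m$ cost at least $2m(\frac12-\theta)$.
- Periods $2m+1,\dots,4m$ cost at least $\frac m2+\psi(\theta)-2m(\theta'-\theta)$, because $\|\cdot\|$ is 1-Lipschitz.
- Periods $4m+1,\dots,6m$ cost at least $2m\theta'$.

The sum is $\frac{3m}2+\psi(\theta)$, which proves (15).

Comparing breakpoints shows that $\xi$ is a permutation of $\nu$ exactly when $\psi$ vanishes on $[0,\frac12]$. Since $\psi$ is continuous, this is equivalent to

$$\min_{[0,1/2]}\psi\ge0\quad\text{and}\quad\int_0^{1/2}\psi(\theta)\,d\theta=0.$$

The integral takes $O(m)$ operations, because $\int_0^{1/2}|\theta-x|\,d\theta=\frac12\big(x^2+(\frac12-x)^2\big)$ for $x\in[0,\frac12]$. So does the test $\xi\in(0,\frac12)^m$.

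A tree computing the optimal cost thus decides, with $O(m)$ further operations, membership in a set of $m!$ isolated points. By Ben-Or's theorem, its depth is $\Omega(m\log m)$.

For other values of $T$, prepend at most five periods with zero demand. The solution constructed above ships nothing in them, and the lower estimate is unaffected. $\square$

*Corollary 2:* For linear holding and backlogging costs and demands $D_t\le C$, problem (1)–(2) has complexity $\Theta(T\log T)$ in the algebraic computation tree model.

*Proof:* On these instances, the algorithm rounds $O(T)$ numbers of absolute value $O(T)$. Each rounding can be replaced by a binary search with $O(\log T)$ operations. Theorems 1 and 2 then give the two bounds. $\square$

## VI. CONCLUSION

The tanker planning problem of [1] can be solved in $O(T\log T)$ time rather than $O(T^3)$. The same bound covers the time-varying purchase costs left open there, and it cannot be improved by an algebraic computation tree. The lower bound does not apply to algorithms that exploit the binary representation of integer data.

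The structural results rely on moving a cargo to any period without changing its fixed cost. They do not cover a limited fleet or time-varying charter rates, which are natural subjects for further work.

## APPENDIX I
## PROOF OF PROPERTY 3

Let $\varphi_1,\dots,\varphi_{T-1}$ be nondecreasing piecewise linear functions, possibly with jumps, with $O(P)$ pieces in total. Suppose that each is negative near $-\infty$ and positive near $+\infty$. Define

$$G_1=\varphi_1,\qquad G_k=\varphi_k+\max(0,G_{k-1}),\qquad\theta_k=\sup\{x:G_k(x)\le0\}.$$

Then $G_k=\max_{j\le k}(\varphi_j+\dots+\varphi_k)$. It is nondecreasing, negative near $-\infty$, and positive near $+\infty$. Its values at breakpoints do not affect $\theta_k$.

We compute the $\theta_k$ by the priority queue technique of convex isotonic regression [16]. Store the leftmost affine piece of the current function and a heap of its breakpoints. Label each breakpoint with the affine function that is added when it is passed from left to right.

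To add $\varphi_k$, update the leftmost piece and insert the breakpoints of $\varphi_k$. To find $\theta_k$, remove breakpoints in increasing order, equal ones together, until the current piece takes a positive value on its interval. Then $\theta_k$ is the left end or the zero of that piece. To form $\max(0,G_k)$, make the leftmost piece zero and insert one breakpoint at $\theta_k$, labeled with the piece just found. There are $O(P)$ insertions, so the total time is $O(P\log P)$.

Since $c_t-c_s=f_t'+\dots+f_{s-1}'$ for $t<s$, three applications suffice.

- The functions $f_t'(x)$, taken for $t=T-1,\dots,1$, give the $\gamma_t$.
- The functions $f_t(x)-f_t(x-C)$, taken in the same order, give the $\eta_t$ and hence the $\beta_t$.
- The functions $-f_t'(-x)$, taken for $t=1,\dots,T-1$, give the numbers $-\delta_{t+1}$. $\square$

## APPENDIX II
## PROOF OF PROPERTY 5

If $X_t<X_{t-1}$, then (9) gives $E_t=(X_t,X_{t-1})$. By (A2),

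$$(X_t,X_{t-1})\cap(\gamma_t,\delta_t)=\emptyset.\tag{16}$$

We remove the decreases in two phases. The first cancels returns against earlier purchases, and the second cancels the remaining ones against later purchases.

*Phase 1.* Start with $Y=X$. For $t=1,\dots,T$, step $t$ replaces $Y_s$ by $\min(Y_s,\lambda_t)$ for all $s<t$. Since $\lambda_t\in\Gamma$ and $\lambda_t\ge0$, the sequence remains a grid path. We prove by induction that step $t$ does not increase $Z$ and that, after it,

$$Y_s<Y_{s-1}\ \Longrightarrow\ Y_{s-1}\le\gamma_s\qquad(1\le s\le t).\tag{17}$$

Just before step $t$, we have $Y_{t-1}=X_{t-1}$ and $Y_t=X_t\le\lambda_t$. The step thus amounts to truncating all of $Y_0,\dots,Y_t$ at $\lambda_t$. Truncation increases no term $(Y_s-Y_{s-1})^+$ and creates no new decrease. Hence the tanker cost does not grow, and (17) is preserved for $s<t$.

If $Y_t<Y_{t-1}$ after the step, then $\lambda_t>X_t$. Therefore $\lambda_t=\delta_t$ and $X_t<Y_{t-1}\le\min(X_{t-1},\delta_t)$. By (16), $Y_{t-1}\le\gamma_t$. This proves (17) for $s=t$.

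It remains to compare the values of $\sum f_s(Y_s)$. Let $Y$ be the path before the step, and fix $y>\lambda_t$ outside $\Gamma$. Split $\{s<t:Y_s>y\}$ into maximal runs $\{u_j,\dots,v_j-1\}$, $j=1,\dots,k$, listed in increasing order. Put $u_{k+1}=t$. The runs depend on $y$, and $u_1\ge1$. The saving of the step is

$$\int_{\lambda_t}^{\infty}\ \sum_{s<t:\,Y_s>y}f_s'(y)\,dy=\int_{\lambda_t}^{\infty}\sum_{j=1}^k\big(c_{u_j}(y)-c_{v_j}(y)\big)\,dy.$$

If $v_j<t$, the induction hypothesis gives $Y_{v_j}<y<Y_{v_j-1}\le\gamma_{v_j}$. Then $c_{v_j}(y)\le c_{u_{j+1}}(y)$ by (6). If $v_j=t$, then $j=k$ and the same relation holds with equality. By telescoping, the integrand is at least $c_{u_1}(y)-c_t(y)$. This is nonnegative by (7), since $y>\delta_t$. The induction is complete.

*Phase 2.* We now have $Y_s=\min(X_s,\lambda_{s+1},\dots,\lambda_T)$, and (17) holds for all $s$. Let $X'_t=\max_{s\le t}Y_s$, as in (10).

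The last index at which $Y$ is largest is either $T$ or is followed by a decrease. In the second case, (17) bounds the maximum by some $\gamma_s\le Q$. Hence $X'_T=Q$ in both cases, and $X'$ is a grid plan. Also $X'_t-X'_{t-1}\le(Y_t-Y_{t-1})^+$, so the tanker cost does not grow.

The remaining cost changes by

$$\int_{\mathbb R}\ \sum_{s:\,Y_s<y<X'_s}f_s'(y)\,dy.$$

For $y\notin\Gamma$, the indices in this sum lie in $\{1,\dots,T-1\}$. Let $\{v,\dots,u-1\}$ be a maximal run of them. From $Y_v<y<X'_v$ we get $X'_{v-1}>y$, and maximality then gives $Y_{v-1}>y$. By (17), $y<\gamma_v$. The run contributes $c_v(y)-c_u(y)$, which is nonpositive by (6). Thus $Z(X')\le Z(Y)\le Z(X)$.

One backward pass and one forward pass evaluate (10). $\square$

## APPENDIX III
## PROOF OF PROPERTY 6

The case $n=1$ is trivial. Call an array *concave* on an index range if the piecewise linear interpolation of its entries over the abscissas $r_i$ is concave. On such a range, the minimum is attained at an end. Also, the indices at which the array is at least a given affine function form a range.

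*Representation.* Some indices, including $0$ and $n-1$, are *anchors*. Consecutive anchors $a<b$ delimit a *block* $[a,b]$. We store an array $W$ that equals $A$ at the anchors and is concave on every block. Each block has a record $(\sigma,\rho)$ with

$$\sigma=\frac{W[b]-W[a]}{r_b-r_a},\qquad-\infty\le\rho\le\sigma,$$

$$A[i]=\min\{W[i],\ W[b]+\rho(r_i-r_b)\}\qquad(a<i<b).\tag{18}$$

If $\rho=-\infty$, then $A=W$ on the block. If $\rho$ is finite, (18) also holds at both ends because $\rho\le\sigma$. In either case $A$ is concave on the block. Initially every index is an anchor, $W=A$, and $\rho=-\infty$.

We use two static balanced search trees on the indices, with standard lazy propagation.

The first tree stores $W$. Its pending maps have the form $W[i]\mapsto\kappa W[i]+\alpha r_i+\alpha'$ with $\kappa\in\{0,1\}$, and are closed under composition. In $O(\log n)$ time, it reads an entry, or adds or assigns an affine function on a range. In one descent, it also performs a binary search for a predicate of $(i,W[i])$ that is monotone on a given range.

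The second tree stores each record at the right anchor of its block, with $\sigma=+\infty$ at the other indices. It maintains the minimum of $\sigma$ in each subtree. Its pending maps have the form

$$(\sigma,\rho)\mapsto(\sigma+\alpha,\ \max(\rho+\alpha,\mu)),\qquad\mu\in\mathbb R\cup\{-\infty\}.$$

They are closed under composition and shift a subtree minimum by $\alpha$. In $O(\log n)$ time, this tree reads or writes a record, applies a map on a range, finds the anchors next to an index, or finds the rightmost negative $\sigma$ in a range.

*Auxiliary operations.* Each of the following takes $O(\log n)$ time and leaves $A$ unchanged.

- To *reset* a block on which $A=W$, recompute $\sigma$ and put $\rho=-\infty$.
- To *clean* a block with finite $\rho$, find the indices at which $W[i]\ge W[b]+\rho(r_i-r_b)$. They form a range ending at $b$. Assign this affine function to $W$ there and reset the block. A block with $\rho=-\infty$ is already clean.
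- To *split* at an index that is not an anchor, clean its block, make the index an anchor, and reset the two new blocks. Splitting at an anchor or outside the array does nothing.

*Read* evaluates (18), or returns $W[i]$ at an anchor.

*Add* first splits at $l-1$, $l$, $u$, and $u+1$. It adds the affine function to $W$ on $[l,u]$, and adds $\alpha$ to both $\sigma$ and $\rho$ for all blocks inside $[l,u]$. It then resets $[l-1,l]$ and $[u,u+1]$, if they exist. These two blocks have no interior index, so the representation is valid.

*Sweep* first splits at $l-1$, $l$, and $u$. While some block inside $[l,u]$ has $\sigma<0$, it performs the following iteration.

1. Take the rightmost such block. Let $b=a_0$ be its right anchor, and let $v=A[b]$.
2. Visit the anchors $a_1>a_2>\cdots$ to the left of $b$, cleaning the blocks passed. Stop at the first $a_k$ such that $A[a_k]\le v$ or $a_k=l$.
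3. By concavity, $A\ge v$ on $[a_{k-1},b]$, and the indices of $[a_k,b]$ with $A[i]\ge v$ form a range ending at $b$. Find this range and assign $v$ to $W$, and thereby to $A$, on it.
4. Delete the anchors $a_1,\dots,a_{k-1}$ and reset the block $[a_k,b]$. If $a_k=l>0$, also reset $[l-1,l]$.

On $[a_k,a_{k-1}]$, the new array is the minimum of a concave array and $v$. It equals its maximum $v$ at $a_{k-1}$ and stays constant up to $b$. It is therefore concave on $[a_k,b]$, and the new block has $\sigma\ge0$. The only surviving anchor whose value can change is $l$. The iteration only lowers entries to the left of $b$ to the value $A[b]$, so it preserves all suffix minima on $[l,u]$.

When the loop ends, the anchor values in $[l,u]$ are nondecreasing. For $i$ in a block $[a,b]\subseteq[l,u]$, concavity then gives

$$\min_{i\le j\le u}A[j]=\min(A[i],A[b]).$$

By (18), the single range update $\rho\mapsto\max(\rho,0)$ on these blocks completes the Sweep. It preserves $\rho\le\sigma$, since all of them have $\sigma\ge0$.

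*Running time.* An iteration takes $O(k\log n)$ time and deletes $k-1$ anchors. Since $A[a_1]>v$, the case $k=1$ requires $a_1=l$, and the iteration is then the last one of its Sweep. There are $n$ anchors initially, and each operation creates at most four. The total time is $O((n+q)\log n)$.

*Witnesses.* The index $u$ is its own witness. For $l\le i<u$, let $b$ be the first anchor greater than $i$ after the Sweep. As $b>l$, the Sweep has not changed $A[b]$.

The iterations proceed from right to left, so a block created in Step 4 is not merged again during the same Sweep. If the loop changed $A[i]$, it therefore set it to $A[b]$. In every case, the final value of $A[i]$ is the smaller of the values that $A[i]$ and $A[b]$ had before the Sweep.

Record all memory writes, so that each operation can be undone in the time it took to execute. To report a witness for $i$, find $b$, undo the Sweep, and compare $\mathrm{Read}(i)$ with $\mathrm{Read}(b)$. Any writes made by these queries are undone as well. This adds $O(\log n)$ time per Sweep. $\square$
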